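\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ran}{ran}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{Semi-groups of stochastic gradient descent on general smooth landscapes: metastability and long-time diffusion approximation}
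\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the Markov semigroup of stochastic gradient descent (SGD) with that of its approximating stochastic differential equation (SDE) over long times. For every smooth confining loss with bounded nondegenerate gradient noise, the weak error after $n$ steps of size $\eta$ is at most $C\eta^{1/17}\log^6(n+2)$. We assume neither convexity nor analyticity, and nothing about the critical points. The constant is uniform over losses with common bounds on finitely many derivatives. The SDE is therefore valid for $\exp(\eta^{-c})$ steps, and an example shows that a uniform horizon cannot be longer than stretched exponential. The main ingredient is that the SDE has only $\eta^{-o(1)}$ metastable states, which we prove using Lipschitz stratifications.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) with a small constant step size $\eta$ is often studied through a stochastic differential equation (SDE) with the same drift and noise covariance. Li, Tai and E \cite{LTE} and Feng, Li and Liu \cite{FLL} justified this on bounded time intervals: the weak error after $n$ steps is at most $C(T)\eta^2$ when $n\eta\le T$. Since $C(T)$ grows exponentially, for a general loss these estimates stop after about $\eta^{-1}\log(1/\eta)$ steps \cite[Section 4.2]{LW}. The effects that the SDE is meant to explain are much slower. Diffusion along a flat valley takes $\eta^{-2}$ steps, and crossing a shallow barrier can take any power of $1/\eta$.

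We prove that, for an arbitrary smooth confining loss with nondegenerate noise, the two semigroups satisfy
\[
|S^n\varphi(x)-e^{n\eta L}\varphi(x)|\le C\eta^{1/17}\log^6(n+2)\,\|\varphi\|_{C^5}\qquad\text{for all }n.
\]
The precise statement is Theorem \ref{thm:main}. The loss may have infinitely many critical values and singular or infinitely flat critical sets, and it may depend on $\eta$. The noise may be anisotropic and state dependent, so the SDE need not be reversible. In Section \ref{sec:sde} we show that the SDE has few metastable states. In Section \ref{sec:sgd} we show that the error made in $\eta^{-2}$ steps is small \emph{relative} to the fluctuation of the Kolmogorov solution during those steps, and that these fluctuations can be summed when the metastable states are few.

Earlier long-time results use the geometry of the minimizers. See \cite{FGLLL,LW} for strongly convex losses, \cite{LWA} for manifolds of minimizers, \cite{ZMM} for flat minima, and \cite{Lar} for Langevin dynamics with analytic potentials. On exponential time scales SGD depends on the large deviations of its noise \cite{AIMM}, and its invariant measures can disagree with the SDE \cite{SZ}. We know of no published estimate that covers all polynomial time scales for a general smooth loss. Among our tools, polynomial approximation on small cubes is Yomdin's method \cite{YC}. Lipschitz stratifications are due to Mostowski \cite{Mos}, and were applied to subgradient sequences in \cite{LS}. The principle that chains with few states tolerate small relative perturbations is classical for finite chains \cite{OC}.

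\section{The semigroups from the SDE}\label{sec:sde}

Let $f$ be a loss on $\bbR^d$. With i.i.d.\ samples $\xi_n$, SGD reads
\begin{equation}\label{eq:sgd}
x_{n+1}=x_n-\eta\nabla f(x_n;\xi_n)=x_n-\eta\nabla f(x_n)-\eta\zeta(x_n;\xi_n),\qquad \bbE\zeta(x;\xi)=0.
\end{equation}
Its semigroup is $S^n\varphi(x)=\bbE_x\varphi(x_n)$. Put $\Sigma=\bbE\zeta\zeta^T$ and $\sigma=\sqrt\Sigma$. As in \cite{FLL}, we consider
\begin{equation}\label{eq:sde}
dX=b(X)\,dt+\sqrt\eta\,\sigma(X)\,dW,\qquad b=-\nabla f\quad\text{or}\quad b=-\nabla f-\tfrac14\eta\nabla|\nabla f|^2,
\end{equation}
with generator $L=b\cdot\nabla+\frac12\eta\Sigma:\nabla^2$. All results hold for both drifts.

\begin{assumption}\label{ass}
(i) The noise $\zeta$ is bounded, $\nabla f$ and $\Sigma$ are bounded together with all their derivatives, and $\Sigma\ge c_0I$ with $c_0>0$.
(ii) There is $R_0>0$ such that $x\cdot\nabla f(x)\ge c_0$ for $|x|=R_0$.
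\end{assumption}

Part (ii) only serves to replace $\bbR^d$ by a torus. Until Theorem \ref{thm:main} we work on a fixed flat torus under (i). Throughout, $\eta$ is sufficiently small. The constants $c,C$ and the threshold for $\eta$ depend on $d,c_0,R_0$, on finitely many of the bounds in (i), and on the auxiliary exponents $\epsilon,q$ when these are present. Test functions may vary on the scale $\sqrt\eta$, and we measure them by
\[
\|\varphi\|_\eta=\sum_{j=0}^5\eta^{j/2}\|\nabla^j\varphi\|_\infty .
\]

A \emph{solution} means a solution of $\partial_tu+Lu=0$. Near $(x,t)$ we use the moving frame
\[
v(y,s)=u(\bar x(s)+\sqrt\eta\,y,\,t+s),\qquad \bar x'=b(\bar x),\quad \bar x(0)=x,
\]
and the cylinders $\cC_\rho(x,t)=\{|y|\le\rho,\ 0\le s\le\rho^2\}$. In this frame
\begin{equation}\label{eq:frame}
\partial_sv+\frac{b(\bar x+\sqrt\eta y)-b(\bar x)}{\sqrt\eta}\cdot\nabla v+\frac12\Sigma(\bar x+\sqrt\eta y):\nabla^2v=0 .
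\end{equation}
The coefficients are smooth on $\cC_1$ uniformly in $\eta$, so the interior parabolic estimates hold uniformly. They also hold for
\[
U=\eta(\nabla u,\nabla^2u)=(\sqrt\eta\,\nabla v,\nabla^2v),
\]
which solves a linear system with the same principal part and uniformly smooth coefficients. The following short-time bounds are proved in Appendix \ref{app:short}.

\begin{lemma}\label{lem:short}
Let $10\le\Lambda\le\eta^{-1/100}$ and $\delta=e^{-\Lambda}$.
\begin{enumerate}[(i)]
\item For $t\ge0$, $\|e^{tL}\varphi\|_\eta\le C\|\varphi\|_\eta$. For $t\ge1$, $\|e^{tL}\varphi\|_\eta\le C\|\varphi\|_\infty$ and $\|e^{tL}\varphi\|_\infty\le C\eta^{-d/2}\|\varphi\|_1$.
\item Let $w(\cdot,t)=e^{(t_1-t)L}g$ with $\delta\le g\le C$. If $0<s_0\le t_1-t\le1$ and $\rho=\sqrt{s_0/\Lambda}$, then $\sqrt\eta\,|\nabla\log w(x,t)|\le C/\rho$, and $w\le Cw(x,t)$ on $\cC_{2\rho}(x,t)$.
\item If $u$ is a solution with $|U|\le C$, then $|U(\cdot,t)|\le C\big(e^{sL}|U(\cdot,t+s)|+\delta\big)$ for $0\le s\le1$.
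\end{enumerate}
\end{lemma}

\subsection{Paths in a polynomial landscape}

The next lemma provides Lipschitz directions along which a polynomial varies slowly. Its constant does not depend on the coefficients of the polynomial. The proof is in Appendix \ref{app:strat}.

\begin{lemma}\label{lem:strat}
Given $d$ and $k$, there is an integer $C_0$ with the following property. For every polynomial $P$ of degree at most $k$ and every closed box $\Omega\subset\bbR^d$, there are compact sets $\emptyset=Y^{-1}\subset Y^0\subset\dots\subset Y^d=\Omega$ such that:
\begin{enumerate}[(i)]
\item $1\le\#Y^0\le C_0$.
\item Let $j\ge1$, $q\in Y^j$, $D=\dist(q,Y^{j-1})>0$ and $D_0=D/C_0$. On $\Omega\cap B(q,4D_0)$ there is a field $\Pi$ of orthogonal projections of rank $j$ with
\[
\Lip\Pi\le C_0/D,\qquad|\Pi\nabla P|\le C_0|P|/D .
\]
The set $Y^j\cap B(q,D_0)$ is covered by at most $C_0$ \emph{sheets} $M\subset Y^j\cap B(q,4D_0)$. Each sheet is a $C^1$ graph of slope at most $1/10$ over the disc of radius $D_0$ around $q$ in $q+\ran\Pi(q)$, and $T_xM=\ran\Pi(x)$ for $x\in M$.
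\item Among any $C_0+1$ points of $Y^j$ in the interior of a box $\Omega'$, two are joined by a curve in $Y^j\cap\Omega'$ of length at most $C_0\diam\Omega'$.
\end{enumerate}
\end{lemma}

In particular, two points $x,x'$ of one sheet satisfy
\begin{equation}\label{eq:flat}
|(I-\Pi(x))(x'-x)|\le C|x-x'|^2/D .
\end{equation}

Now suppose that $\diam\Omega\le1$ and $|P|+|\nabla P|\le C/\eta$ on $\Omega$. Set
\[
\ell=\log(1/\eta),\qquad K=\ell^{2d+5},\qquad\omega(s,t)=(t-s+\eta^4)^{1/2}.
\]
A continuous path in $\Omega$, defined on a subinterval of $[0,1]$, is \emph{admissible} if
\begin{equation}\label{eq:adm}
X_t-X_s=-\int_s^t\nabla P(X_\tau)\,d\tau+w_t-w_s,\qquad|w_t-w_s|\le2\ell\,\omega(s,t).
\end{equation}

\begin{lemma}\label{lem:path}
Let $\epsilon>0$ and $h\ge1$. Every admissible path has the following properties.
\begin{enumerate}[(i)]
\item (Diffusive motion) If $|P(X)-a|\le h$ on $[s,t]$, then $|X_t-X_s|\le K\sqrt h\,\omega(s,t)$.
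\item (No climbing) $P(X_t)-P(X_s)\le\eta^{-\epsilon}$ for $s\le t$.
\item (Short visits) There is a set $E$ of at most $C$ numbers, depending only on $P$ and $\Omega$, such that if $|P(X)-a|\le h$ on $[s,t]$ and $D=\dist(a,E)\ge K^3h$, then $\omega(s,t)\le CK\sqrt h/D$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with an estimate of Young's type \cite{You}. Suppose that $|X_{t'}-X_{s'}|\le A\omega(s',t')$ on all subintervals of $[s,t]$, with $A\ge\ell$. For a vector field $\Xi$ that is Lipschitz on this arc,
\begin{equation}\label{eq:sew}
\Big|\Xi(X_s)\cdot(X_t-X_s-w_t+w_s)+\int_s^t(\Xi\cdot\nabla P)(X_\tau)\,d\tau\Big|\le C\Lip(\Xi)\,\ell A^2\omega(s,t)^2 .
\end{equation}
Indeed, form Riemann sums for $\int\Xi(X)\cdot d(w-X)$ and bisect until the mesh is at most $\eta^4$. Each of the $O(\ell)$ bisections changes the sum by at most $C\Lip(\Xi)A^2\omega(s,t)^2$. The last sum differs from the integral by at most $C\Lip(\Xi)A\eta^2\cdot\eta^{-1}(t-s)$.

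(i). Restrict the path to $[s,t]$ and apply Lemma \ref{lem:strat} to $P-a$. Call an arc \emph{$j$-small} if its diameter is at most $\ell^{-2}$ times its distance from $Y^{j-1}$. Subarcs inherit this property. Let $K_j$ be the larger of $\ell^2\sqrt h$ and the supremum of $\diam/\omega$ over $j$-small arcs. Every arc is $0$-small, and $K_{d+1}=\ell^2\sqrt h$. It therefore suffices to prove $K_j\le C\ell^2K_{j+1}$.

If $K_j>\ell^2\sqrt h$, take a $j$-small arc whose chord $\Delta X$ has length equal to its diameter $r$, with $r\ge K_j\omega/2$. We claim that some point of the arc is at distance at least $cr$ from $Y^j$. A subarc of diameter $cr/(2\ell^2)$ through that point is then $(j+1)$-small, which gives the required inequality.

The claim is clear if $j=0$, or if $Y^j$ is farther than $r$ from the initial point. Otherwise take $q\in Y^j$ within $r$ of that point, so that $D\ge\ell^2r/2$. Applying \eqref{eq:sew} to the columns of $\Pi$ gives
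\[
|\Pi(q)\Delta X|\le2\ell\omega+C(\ell K_j^2+h)\omega^2/D+Cr^2/D\le Cr/\ell .
\]
Hence $I-\Pi(q)$ maps the arc onto a connected set of diameter at least $r/2$. By \eqref{eq:flat}, it maps $Y^j\cap B(q,3r)$ into $C_0$ sets of diameter at most $Cr/\ell^2$. The claim follows.

(ii). The idea is to find a Lipschitz field which is close to a chord of the path and points uphill. Write $A\gtrsim B$ for $A\ge\ell^{-C}B$. A \emph{climb} is a time interval on which $P(X)$ is minimal at the left end and maximal at the right end. In this part $h$ denotes the height of a climb $[s,t]$, and $\omega=\omega(s,t)$. A climb contains climbs of every smaller height with the same right end. By \eqref{eq:adm}, a climb of height at least $1$ lasts at least $\eta^4$.

Suppose (ii) fails. Let $\alpha=\epsilon/4$ and fix a climb that maximizes $h\omega^{-\alpha}$, with data $h_0,\omega_0$. Since $\omega_0\ge\eta^2$, we have $h_0\ge c\eta^{-\epsilon/2}$. We only consider its subclimbs, which satisfy
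\begin{equation}\label{eq:extremal}
h/h_0\le(\omega/\omega_0)^\alpha .
\end{equation}
Put $\mu=\omega_0/\sqrt{h_0}$ and $\gamma_t=(X_t,\mu P(X_t))$. Apply Lemma \ref{lem:strat} in dimension $d+1$ to $P(x)-y/\mu$, on a box containing $\gamma$. For a subclimb set $\rho=\sqrt h\,\omega$ and $\nu=\mu h$. By (i), $\gamma$ moves by at most $K\rho$ in $x$ and by $\nu$ in $y$ during it. With $\rho_0=\sqrt{h_0}\,\omega_0$, we have $\nu=\rho_0h/h_0$ and $\rho^2/\nu=\rho_0\omega^2/\omega_0^2$.

Call a subclimb \emph{$j$-good} if $h\gtrsim h_0$, if it maximizes $h\omega^{-\alpha/2}$ among its own subclimbs, and if along it
\[
\dist(\gamma,Y^{j-1})\ge D:=K^{10}\max(\nu,\rho^2/\nu).
\]
A subclimb with $h\gtrsim h_0$ that ends at distance $\gtrsim\rho_0$ from $Y^{j-1}$ contains a $j$-good one. To see this, first reduce its height by a power of $\ell$, keeping the right end, so that all of it is at distance $\gtrsim\rho_0$ from $Y^{j-1}$. Next divide its height into about $\ell^C$ equal parts and keep the fastest of the corresponding climbs. For large $C$, this climb and all its subclimbs satisfy the distance condition. Let $h'$ be its height, and take the maximizer of $h\omega^{-\alpha/2}$ inside it. By \eqref{eq:extremal}, the maximizer has $h/h_0\ge(h'/h_0)^2$, so it is $j$-good.

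In particular there is a $0$-good climb. In a $j$-good climb, consider the first times at which it has risen by $ih/(C_0+1)$, for $1\le i\le C_0+1$. Put $\delta_0=K^{-2}\min(\rho,\nu)$, so that $\delta_0\gtrsim\rho_0$ by \eqref{eq:extremal}. If $\dist(\gamma,Y^j)>\delta_0$ at one of these times, we obtain a $(j+1)$-good climb. This is impossible for $j=d+1$. So for some $j$, all $C_0+1$ points lie within $\delta_0$ of $Y^j$.

By Lemma \ref{lem:strat}(iii), for two of these times $s<t$ the nearest points are joined by a curve $g=(g^x,g^y)$ in $Y^j$. The curve lies in a box with sides $CK\rho$ in $x$ and $C\nu$ in $y$, and its length is at most $C(K\rho+\nu)\le CK^{-9}D$. Its endpoints differ, so $j\ge1$. Let $\Pi$ be the field at one endpoint. As $g$ lies in finitely many sheets, $dg=\Pi(g)\,dg$. For $x$ on the climb, define
\[
(\Xi(x),\beta(x))=\int\Pi(x,g^y)\,dg\in\bbR^d\times\bbR .
\]
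Lemma \ref{lem:strat}(ii) gives $\Lip\Xi\le CK^{-9}$, $|\Xi\cdot\nabla P-\beta/\mu|\le CK^{-9}h$, and
\[
|(\Xi,\beta)-(\gamma_t-\gamma_s)|\le2\delta_0+C(K\rho+\nu)K\rho/D\le3\delta_0 .
\]
Thus $\Xi\cdot\nabla P\ge ch$. The interval $[s,t]$ contains a climb of height $h/(C_0+1)$, so maximality gives $t-s\ge c\omega^2$. Finally $\Delta X\cdot(\Delta X-\Delta w)\ge-|\Delta w|^2/4$. Inserting these bounds in \eqref{eq:sew}, with $A=K\sqrt h$, yields
\[
ch\omega^2\le\ell^2\omega^2+Ch\omega^2/K .
\]
So $h\le C\ell^2$, which contradicts $h\gtrsim h_0$.

(iii). Apply Lemma \ref{lem:strat} to $P(x)-y$ on $\Omega\times[-C/\eta,C/\eta]$ with $C$ large, and let $E$ be the set of $y$-coordinates of $Y^0$. The hypotheses force $a$ to lie in this interval and $D\le C/\eta$. Let $q=(x_0,a)$, where $x_0$ is a vertex of $\Omega$. Then $q\notin Y^0$. A sheet through $q$ lies in the box, so it is tangent to the edge through $q$. Hence $q\in Y^1$, and $\Pi(q)$ projects onto the $y$-axis.

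The field $(\Xi,\beta)=\Pi(x,a)e_{d+1}$ satisfies $|\Xi|+|\beta-1|+\Lip\Xi\le C/D$ on $\Omega$, and $|\Xi\cdot\nabla P-\beta|\le Ch/D$ on the path. By (i) and \eqref{eq:sew},
\[
(t-s)/2\le CK\sqrt h\,\omega(s,t)/D+\omega(s,t)^2/8 .
\]
This proves (iii) if $t-s\ge\eta^4$. Otherwise (iii) follows from $D\le C/\eta$.
\end{proof}

\subsection{The semi-group and its long-time properties}

A Borel set $A$ is a \emph{trap} if $\bbP_x(X(1/\eta)\in A)>7/8$ for some $x$. By the Markov property, it is enough that this inequality hold at some time $t\ge1/\eta$. Let $N$ be the largest number of pairwise disjoint traps. Put $m=\lceil\eta^{-2}\rceil$ and $T=m\eta$.

\begin{theorem}\label{thm:traps}
For every $\epsilon>0$ and all small $\eta$:
\begin{enumerate}[(i)]
\item (Few metastable states) $N\le\eta^{-\epsilon}$.
\item (Regularity in time) $\|e^{(k+1)TL}\varphi-e^{kTL}\varphi\|_\infty\le\eta^{-\epsilon}(k+1)^{-1}\|\varphi\|_\infty$ for all $k\ge0$ and all continuous $\varphi$.
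\end{enumerate}
\end{theorem}

\begin{proof}
(i). Take $\epsilon$ small in terms of $d$. Write $A\preceq B$ if $A\le\eta^{-C_d\epsilon}B$, where $C_d$ depends only on $d$. It suffices to prove $N\preceq1$. Measure time in units of $1/\eta$ and put $V=f/\eta$. The SDE becomes
\[
dX=-\nabla V\,dt+O(1)\,dt+\sigma\,dW,\qquad0\le t\le1 .
\]
Divide the torus into cubes of side about $\eta^\epsilon$. On each tripled cube $\Omega$, the Taylor polynomial $P$ of $V$ of degree $\lceil1/\epsilon\rceil$ satisfies $\|V-P\|_{C^1}\le C$. Outside an event whose probability is smaller than any power of $\eta$, every arc contained in a tripled cube is admissible. We discard such events without further mention.

\emph{Step 1: localization in height.} Let $E$ be the union over all cubes of the sets in Lemma \ref{lem:path}(iii), so that $\#E\le C\eta^{-d\epsilon}$. Put $D(a)=\dist(a,E)$, $h=\eta^{-\epsilon}$ and $H=\eta^{-(2d+1)\epsilon}$.

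Suppose that $V(X_s)=a$ with $D(a)\ge H$ and $s\le3/4$. Follow the path until $|V-a|=2h$ or until it leaves the tripled cube around $X_s$. By Lemma \ref{lem:path}(iii), this takes time at most $CK^2h/D(a)^2$. By part (i) of that lemma, the path moves by at most $CK^2h/H=o(\eta^\epsilon)$. By part (ii), it therefore stops at the level $a-2h$. Repeating this, the path enters $\{D(V)\le H\}$ without rising by $2h$, within time $CK^2\#E/H=o(1/\#E)$.

Call the components of $\{a:D(a)\le H+3h\}$ \emph{zones}. Their lengths are $\preceq1$. By the last paragraph, once $V(X)$ has entered $\{D\le H\}$ it can leave its zone only at the bottom. It then enters $\{D\le H\}$ in a lower zone after a transit of duration $o(1/\#E)$. Divide $[0,1/2]$ into $4\#E+4$ equal windows. There are at most $\#E+1$ transits, so $V(X)$ stays in one zone throughout some window. By Lemma \ref{lem:path}(i), $X$ stays in one tripled cube during an initial part of this window, of deterministic length $\succeq1$.

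\emph{Step 2: good paths.} Let $A_1,\dots,A_N$ be disjoint traps (any finite family, as long as $N$ is not known to be finite). Put $u_i(x,t)=\bbP(X_1\in A_i\mid X_t=x)$. By Doob's inequality, from a suitable initial point we have $u_i(X_t,t)\ge3/4$ for all $t$ with probability at least $1/2$. There are $\preceq1$ choices of window, zone and cube in Step 1. So we can fix an interval $[t_0,t_*]\subset[0,1/2]$ of length $\succeq1$, a tripled cube $\Omega$, a level $a$ and a height $1\le H_1\preceq1$ with the following property.

Call a path started at time $t$ \emph{$i$-good} if throughout $[t,t_*]$ it lies in $\Omega$ and satisfies $|P-a|\le H_1$ and $u_i\ge3/4$. Let $g_i(x,t)$ be the probability of this event when $X_t=x$. Then for $\succeq N$ indices $i$ there is a point $x_i$ with $g_i(x_i,t_0)\succeq1$. Good paths satisfy $|X_t-X_s|\le K_1\omega(s,t)$, where $K_1=K\sqrt{H_1}\preceq1$.

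A \emph{configuration} is a time $t$ together with $\succeq N$ points $x_i$, with distinct indices, such that $g_i(x_i,t)\succeq1$. These points are $c\sqrt\eta$-separated, because $\sum_iu_i\le1$ and $|\nabla u_i|\le C\eta^{-1/2}$ by Lemma \ref{lem:short}(i). It is thus enough to find a configuration of diameter $\preceq\sqrt\eta$.

\emph{Step 3: induction over the strata.} Apply Lemma \ref{lem:strat} to $P-a$ on $\Omega$. A configuration has \emph{rank $j$} if, for some $R\in(0,1]$, its diameter is $\preceq R$ and its distance from $Y^{j-1}$ is at least $R$. Step 2 gives rank $0$, and rank $d+1$ is impossible. From a configuration of rank $j$ at time $t_j$, we construct one that has rank $j+1$ or diameter $\preceq\sqrt\eta$. We may assume $R\ge\sqrt\eta$.

For $j=0$, sort the points by their nearest point of $Y^0$ and by the dyadic size of $\sqrt\eta+\dist(x_i,Y^0)$, and keep the largest class.

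Let $j\ge1$. Put $r=R/K_2$, where $K_1^5\le K_2\preceq1$ and $dK_2^{-2}\le t_*-t_0$. Keep a fraction $\succeq1$ of the points lying within $r$ of each other. If all of them are farther than $r$ from $Y^j$, we are done. Otherwise choose $q\in Y^j$ within $2r$ of them, and let $\Pi$ be its field. During $J=[t_j,t_j+r^2]$, good paths from these points stay in a ball $B=B(q,CK_1r)$, whose radius is $o(R)$.

Let $M$ be a sheet that meets $2B$, and let $\pi:B\to M$ be the nearest point map. Since $\Pi(\pi x)(x-\pi x)=0$, the Lipschitz bound for $\Pi$ and \eqref{eq:flat} give
\[
|\pi x'-\pi x-\Pi(x)(x'-x)|\le C\big(|x-x'|^2+\dist(x',M)^2\big)/R .
\]
On good paths we also have
\[
\Big|\int_s^t(\Pi(X_\tau)-\Pi(X_s))\sigma\,dW\Big|\le C\ell K_1\omega(s,t)^2/R\qquad\text{for all }s\le t\text{ in }J .
\]
This follows from the exponential martingale inequality and a union bound over a grid of mesh $\eta^4$. Combine these two bounds with \eqref{eq:sew} for the columns of $\Pi$. The process
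\[
F_t=\Pi(q)\Big(\pi X_t-\pi X_{t_j}-\int_{t_j}^t\Pi(X_\tau)\sigma\,dW\Big)
\]
then satisfies, on good paths,
\begin{equation}\label{eq:track}
|F_t-F_s|\le\beta\big(t-s+\eta^4+\dist(X_t,M)^2\big),\qquad\beta=K_1^3/R\le1/r .
\end{equation}

We approximate $F$ by an adapted Lipschitz process $G$. In each coordinate of $\ran\Pi(q)$, solve $G'=\beta\chi((F-G)/\eta)$ with $G_{t_j}=0$, where $\chi$ is the truncation to $[-1,1]$. If a coordinate of $F_t-G_t$ exceeds $\eta$ in modulus, apply \eqref{eq:track} from the last time $s$ at which its modulus was $\eta$. On $[s,t]$ the motion of $G$ cancels the term $\beta(t-s)$. Since $\beta K_1r\to0$, we conclude that
\[
Z_t=\Pi(q)\pi X_{t_j}+G_t+\int_{t_j}^t\Pi(q)\Pi(X_\tau)\sigma\,dW
\]
satisfies $|Z_t-\Pi(q)\pi X_t|\le\sqrt\eta+\dist(X_t,M)$ on good paths. If $X$ leaves $B\cap\Omega$, continue $Z$ as a Brownian motion. Then $Z$ is an It\^o process in $\ran\Pi(q)$ with drift at most $C/r$ and bounded, uniformly elliptic diffusion matrix. Krylov's estimate \cite[Chapter 2, Section 3]{Kry}, after scaling, states that
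\begin{equation}\label{eq:krylov}
\bbE\int_J1_A(t,Z_t)\,dt\le Cr^2\big(|A|/r^{j+2}\big)^{1/(j+1)}\qquad\text{for }A\subset J\times\ran\Pi(q).
\end{equation}

Let $\theta\succeq1$ be a lower bound for the $g_i(x_i,t_j)$. By the Markov property, for each $t\in J$ the path from $x_i$ is $i$-good and has $g_i(X_t,t)\ge\theta/2$ with probability at least $\theta/2$. For dyadic $\rho$, say that $x\in B$ has \emph{type} $(M,\rho)$ if
\[
\dist(x,Y^j)=\dist(x,M),\qquad\rho\le\sqrt\eta+\dist(x,M)<2\rho .
\]
There are $O(\ell)$ types. So for one type and $\succeq N$ indices, the expected time during which the path is $i$-good, has this type and has $g_i\ge\theta/2$ is $\succeq r^2$.

Let $A_i'$ be the set of $(t,z)$ such that $|z-\Pi(q)\pi x|\le2\rho$ for some $x$ of this type with $g_i(x,t)\ge\theta/2$. It is a projection of a Borel set, hence universally measurable. By \eqref{eq:krylov}, $|A_i'|\succeq r^{j+2}$. All these sets lie in a cylinder of volume $\preceq r^{j+2}$, so some $(t,z)$ belongs to $\succeq N$ of them. The corresponding points $x$ form a configuration at time $t$. Its diameter is at most $C\rho$, because $M$ is a graph of bounded slope. If $\rho\le2\sqrt\eta$, we are done. Otherwise it is at distance at least $\rho/2$ from $Y^j$, and has rank $j+1$. This proves (i).

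(ii). We return to the original time and put $Q=e^{TL}$. We verify Ritt's resolvent condition (see \cite{NZ}) in an auxiliary norm. Fix $q\ge2$. Let $\|\cdot\|$ be the norm of complex $L^q([0,T],ds/T)$, and for continuous $w$ set
\[
\mathbf w(x)=(e^{sL}w(x))_{0\le s\le T},\qquad\|w\|_*=\max_x\|\mathbf w(x)\| .
\]
By Minkowski's inequality, $Q$ is a contraction for $\|\cdot\|_*$.

Suppose that $\|w\|_*=\|\mathbf w(x_0)\|=1$ and $\|(\lambda-Q)w\|_*\le\theta|\lambda-1|$, where $|\lambda|=1$ and $\lambda\ne1$. Extend $\mathbf w(x_0)$ to $\bbR$ so that translation by $T$ multiplies it by $\lambda$, and let $h_t$ be its translate by $t$. This is a continuous curve of unit vectors. Choose $j\le C/|\lambda-1|$ with $|\lambda^j-1|\ge1$. Since $\|(\lambda^i-Q^i)w\|_*\le i\theta|\lambda-1|$, we have
\[
\|\bbE_{x_0}\mathbf w(X(t))-h_t\|\le C\theta\qquad\text{for }t\le(j+1)T .
\]
Clarkson's inequality gives $\|(a-h_t)/2\|^q\le1-\|(a+h_t)/2\|^q$ for $\|a\|\le1$. With Jensen's inequality, this yields $\bbE_{x_0}\|\mathbf w(X(t))-h_t\|^q\le C\theta$.

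Now $\|h_{(j+1)T}-h_T\|\ge1$. So there are $N+1$ times $t_i\in[T,(j+1)T]$ for which the $h_{t_i}$ are $1/N$-separated. The disjoint sets $\{x:\|\mathbf w(x)-h_{t_i}\|<1/(2N)\}$ cannot all be traps, and hence $\theta\ge cN^{-q}$. Together with the contraction property, this gives
\[
\|(\lambda-Q)^{-1}\|_*\le CN^q/|\lambda-1|\qquad\text{for }|\lambda|>1 .
\]
Integrate by parts twice in $Q^k(Q-I)=\frac1{2\pi i}\oint\lambda^k(\lambda-1)(\lambda-Q)^{-1}d\lambda$, on the circle $|\lambda|=1+1/k$. We obtain
\[
\|Q^k(Q-I)\|_*\le CN^{3q}k^{-2}\oint|\lambda-1|^{-2}|d\lambda|\le CN^{3q}/k .
\]
Finally, $\|w\|_*\le\|w\|_\infty$, and Lemma \ref{lem:short}(i) gives
\[
|Q^2w|^q\le\frac1T\int_0^Te^{(2T-s)L}|e^{sL}w|^q\,ds\le C\eta^{-d/2}\|w\|_*^q .
\]
So $Q^{k+2}(Q-I)$ has norm at most $C\eta^{-d/(2q)}N^{3q}/k$ for the supremum norm. Choose $q$ large, and then use (i) with a sufficiently small exponent.
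\end{proof}

\section{The semigroups from SGD}\label{sec:sgd}

Fix $n$ and $\varphi$ with $\|\varphi\|_\eta\le1$. Put $\Lambda=10\log(n+1/\eta)$, $\delta=e^{-\Lambda}$ and $r=\Lambda^{-1/2}$, and assume that $\Lambda\le\eta^{-1/100}$. We evaluate the solution $u(\cdot,t)=e^{(n\eta-t)L}\varphi$ along the chain \eqref{eq:sgd}:
\begin{gather*}
M_k=u(x_k,k\eta),\qquad Z_k=\sqrt\eta\,\nabla u(x_k,k\eta),\qquad H_k=\eta\nabla^2u(x_k,k\eta),\\
R_k=\sup_{\cC_r(x_k,k\eta)}\sum_{j=0}^3|\nabla_y^jU| .
\end{gather*}
The cylinder is truncated at time $n\eta$. All four quantities are bounded by Lemma \ref{lem:short}(i). Let $\bbE_k$ be the conditional expectation given $x_0,\dots,x_k$. Write $M_{k+1}-M_k=e_k+\Delta_k$, where $e_k=\bbE_kM_{k+1}-M_k$. Then
\begin{equation}\label{eq:tel}
S^n\varphi(x_0)-e^{n\eta L}\varphi(x_0)=\sum_{k<n}\bbE e_k .
\end{equation}
We abbreviate $\av a=\eta\sum_{k<n}\bbE|a_k|$.

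\subsection{The semi-group and its error properties}

\begin{lemma}\label{lem:step}
For $k<n$,
\begin{align}
|e_k|&\le C\eta^{3/2}(R_k+|\nabla f(x_k)||Z_k|),\label{eq:a}\\
\bbE_k|\Delta_k|&\ge c\sqrt\eta\,|Z_k|-C\eta R_k,\label{eq:b}\\
\bbE_kZ_{k+1}&=(I+\eta\nabla^2f(x_k))Z_k+O(\eta^{3/2}R_k),\label{eq:c}\\
\bbE_k|Z_{k+1}-\bbE_kZ_{k+1}|&\ge c\sqrt\eta\,|H_k|-C\eta R_k .\label{eq:d}
\end{align}
\end{lemma}

\begin{proof}
In the frame at $(x_k,k\eta)$, the next iterate has coordinates $(y_1,\eta)$ with $y_1=-\sqrt\eta\,\zeta+O(\eta^{3/2}|\nabla f(x_k)|)$. The last term depends only on $x_k$. The drift in \eqref{eq:frame} vanishes at $y=0$. So at $y=0$ and for $s\le\eta$, with $\Sigma$ and $\nabla^2f$ evaluated at $x_k$,
\[
\partial_sv=-\tfrac12\Sigma:\nabla^2v+O(\eta R_k),\qquad
\partial_s\nabla v=\nabla^2f\,\nabla v-\tfrac12\Sigma:\nabla^2\nabla v+O(\sqrt\eta R_k).
\]
Moreover $\partial_s\nabla^2v$ and $\partial_s\nabla^3v$ are $O(R_k)$. Expand $v(y_1,\eta)$ and $\nabla v(y_1,\eta)$ to second order in $y_1$, with remainders $O(\eta^{3/2}R_k)$. The terms with $\Sigma$ cancel in expectation, which gives \eqref{eq:a} and \eqref{eq:c}. The centered parts are $-\sqrt\eta\,Z_k\cdot\zeta+O(\eta R_k)$ and $-\sqrt\eta\,H_k\zeta+O(\eta R_k)$. Since $\zeta$ is bounded and $\Sigma\ge c_0I$, we have $\bbE|z\cdot\zeta|\ge c|z|$ for all $z$. This gives \eqref{eq:b} and \eqref{eq:d}.
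\end{proof}

Although the chain may take only finitely many values at each step, the derivatives that it sees control the suprema $R_k$.

\begin{lemma}\label{lem:sample}
$\av R\le C\Lambda^{3/2}(1+\av H+\sqrt\eta\,\av Z)$.
\end{lemma}

\begin{proof}
For $t\le n\eta-1$, let $w$ be the solution on $[t,t+1]$ with terminal value $|U(\cdot,t+1)|+\delta$, and put $G(\cdot,t)=w(\cdot,t)$. For later $t$ put $G=1$. By Lemma \ref{lem:short}(iii), $|U|\le Cw$. Lemma \ref{lem:short}(ii) and the interior estimates then give
\[
|\nabla_y^jU|\le C\Lambda^{j/2}G(x,t),\qquad|\partial_sU|\le C\Lambda G(x,t)\qquad\text{on }\cC_r(x,t).
\]
In particular $R_k\le C\Lambda^{3/2}G(x_k,k\eta)$.

Let $s_0\le1/\Lambda$. The same argument at time $t+s_0$ gives $|\nabla_yU|\le C\sqrt\Lambda\,w\le C\sqrt\Lambda\,e^{C\sqrt\Lambda|y|}G(x,t)$ for all $y$. After time $s_0$, the $y$-coordinate of the SDE has Gaussian tails on the scale $\sqrt{s_0}$. Hence
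\begin{equation}\label{eq:small}
e^{s_0L}|U(\cdot,t+s_0)|\le|U(\cdot,t)|+C\sqrt{s_0\Lambda}\,G(\cdot,t).
\end{equation}
Choose $s_0$ of order $1/\Lambda$ so that the last coefficient is at most $1/4$ and $p=(1-s_0)/\eta$ is an integer.

The proof of \eqref{eq:a} applies to any solution, and only uses a cylinder of radius $C\sqrt\eta$. Apply it to $w$ on $[t,t+p\eta]$. By Lemma \ref{lem:short}(ii) and the interior estimates, the error in one step is at most $C\eta^{3/2}\Lambda^5w$. Therefore $G(\cdot,t)\le2S^pw(\cdot,t+p\eta)$. For $t\le n\eta-2$, use \eqref{eq:small} at time $t+p\eta$ to get
\[
G(\cdot,t)\le S^p\big(2|U|+2\delta+\tfrac12G\big)(\cdot,t+p\eta).
\]
Summing along the chain gives $\av G\le C+2\av U+\frac12\av G$, which proves the lemma.
\end{proof}

Let $\lambda(x)\ge0$ be the negative part of the smallest eigenvalue of $\nabla^2f(x)$. Put $\kappa_k=\lambda(x_k)+|\nabla f(x_k)|$. The chain spends little time where this quantity is large.

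\begin{lemma}\label{lem:curv}
For every initial point, $m^{-1}\sum_{k<m}\bbE\kappa_k^2\le C\eta^{1/4}$.
\end{lemma}

\begin{proof}
Write $g=\nabla f$ and $A=\nabla^2f$, and let a bar denote $m^{-1}\sum_{k<m}\bbE$. From $Sf-f\le-\eta|g|^2+C\eta^2$ we get $\overline{|g|^2}\le C\eta$.

Let $a=\eta^{1/8}$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. By the Fourier representation of $\chi'$, the function $\chi$ of a symmetric matrix has bounded first and second derivatives. So $F=\chi(A/a)g$ satisfies $\nabla F=\chi(A/a)A+O(|g|/a)$, and
\[
F(x_1)=(I-\eta A)F-\eta(\nabla F)\zeta+O\big(\eta|g|^2/a+\eta^2/a+\eta^2|g|/a^2\big),
\]
where the right side is evaluated at $x_0$. Since $F$ lies in the negative spectral subspace of $A$, we have $|(I-\eta A)F|\ge|F|$.

The function $\Phi(z)=(a^6+|z|^2)^{1/2}$ is convex and $1$-Lipschitz, and $\nabla^2\Phi\ge ca^{-3}$ for $|z|\le3a^3$. On the set $O=\{|g|\le a^3,\ \lambda\ge a\}$ we have $|\nabla F|\ge\lambda/2$. Consequently
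\[
S\Phi(F)-\Phi(F)\ge c\eta^2a^{-3}\lambda^21_O-C\big(\eta|g|^2/a+\eta^2/a+\eta^2|g|/a^2\big).
\]
Averaging gives $\overline{\lambda^21_O}\le Ca^2$. Outside $O$ we have $\lambda^2\le a^2+C|g|^2/a^6$, and the average of this is also at most $Ca^2$.
\end{proof}

We shall use the convex function $\Psi(z)=(\delta^2+|z|^2)^{(1+1/\Lambda)/2}$. For $|z|\le1/\delta$ it satisfies $|\nabla\Psi|\le C$ and $\nabla^2\Psi\ge c\Lambda^{-1}(\delta+|z|)^{-1}$. Let $\Delta$ be centered, with $|z|+|\Delta|\le1/\delta$ and $\mu=\bbE|\Delta|$. Taylor's formula and Jensen's inequality give, for $0<\gamma\le1$,
\begin{equation}\label{eq:convex}
\bbE\Psi(z+\Delta)-\Psi(z)\ge\frac c\Lambda\frac{\mu^2}{\delta+|z|+\mu}\ge\frac c\Lambda\big(\gamma\mu-\gamma^2(\delta+|z|)\big).
\end{equation}

\begin{proposition}\label{prop:rel}
Partition $\{0,\dots,n-1\}$ into intervals $I$ of length at most $m$, called blocks, and put
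\[
\cB=\sum_I\bbE\Big|\sum_{k\in I}\Delta_k\Big|,\qquad\cE=\sum_{k<n}\bbE|e_k|+\sqrt\eta\,\av R .
\]
Then $\cE\le C\eta^{1/16}\Lambda^{7/2}(1+\cB)$.
\end{proposition}

\begin{proof}
Let $s_k=\bbE_k|\Delta_k|$. On a block $I$, the inequalities of L\'epingle \cite{Lep} and Davis \cite{Dav} give, in this order,
\[
\bbE\Big(\sum_Is_k^2\Big)^{1/2}\le2\,\bbE\Big(\sum_I\Delta_k^2\Big)^{1/2}\le C\,\bbE\max_j\Big|\sum_{k\in I,\,k\le j}\Delta_k\Big| .
\]
Integrating Doob's weak $L^1$ inequality from $\delta$ to $Cm$ bounds the right side by $C\Lambda\,\bbE|\sum_I\Delta_k|+C\delta$.

By Lemma \ref{lem:curv} and the strong Markov property, $\bbP(\sum_I\kappa_k^2>Cjm\eta^{1/4})\le2^{-j}$ for all integers $j\ge1$. So $\sum_I\kappa_k^2\le C\Lambda m\eta^{1/4}$ outside an event of probability $\delta$. Using \eqref{eq:b} and the Cauchy--Schwarz inequality on each block, we get
\begin{equation}\label{eq:Z}
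\begin{aligned}
\av Z&\le C\eta^{-1/2}\Lambda^{3/2}(1+\cB)+C\sqrt\eta\,\av R,\\
\av{\kappa Z}&\le C\eta^{-3/8}\Lambda^{3/2}(1+\cB)+C\sqrt\eta\,\av R .
\end{aligned}
\end{equation}

To bound $\av H$ we use a discrete form of Bochner's argument. The vector $\nabla\Psi(z)$ is a positive multiple of $z$, so \eqref{eq:c} implies
\[
\Psi(\bbE_kZ_{k+1})\ge\Psi(Z_k)-C\eta\kappa_k|Z_k|-C\eta^{3/2}R_k .
\]
Apply \eqref{eq:convex} at $z=\bbE_kZ_{k+1}$ with $\gamma=\beta\sqrt\eta$, where $\beta=\eta^{1/16}\Lambda^{1/2}$. Using \eqref{eq:d} and summing over $k$ gives
\[
\av H\le C\beta\av Z+C\Lambda\beta^{-1}\big(1+\av{\kappa Z}+\sqrt\eta\,\av R\big)\le C\eta^{-7/16}\Lambda^2(1+\cB)+C\eta^{7/16}\Lambda^{1/2}\av R .
\]
Insert this in Lemma \ref{lem:sample} and absorb the terms with $\av R$. We obtain $\av R\le C\eta^{-7/16}\Lambda^{7/2}(1+\cB)$. Finally \eqref{eq:a} gives $\cE\le C\sqrt\eta\,(\av R+\av{\kappa Z})$, and \eqref{eq:Z} completes the proof.
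\end{proof}

\subsection{The diffusion approximation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, there are $\eta_0>0$ and $C$ such that, for all $\eta\le\eta_0$, all $n\ge0$ and all $\varphi\in C_b^5(\bbR^d)$,
\[
\sup_{|x|\le R_0}|S^n\varphi(x)-e^{n\eta L}\varphi(x)|\le C\eta^{1/17}\log^6(n+2)\,\|\varphi\|_\eta .
\]
Both constants depend only on $d$, $c_0$, $R_0$, $\sup|\zeta|$ and the $C^k$ norms of $\nabla f$ and $\Sigma$, for some $k=k(d)$. On a torus the estimate holds for all $x$ under Assumption \ref{ass}(i) alone.
\end{theorem}

\begin{proof}
Let $\|\varphi\|_\eta\le1$. Both semigroups are $L^\infty$ contractions, so we may assume that $\log^6(n+2)\le\eta^{-1/17}$. Then $\Lambda\le\eta^{-1/100}$.

\emph{Step 1: reduction to a torus.} We have $x\cdot\nabla f\ge c_0/2$ on a shell $R_0\le|x|\le R_1$. In this shell, $\exp(c|x|^2/\eta)$ is a supermartingale for both processes if $c$ is small. So each process leaves $B(0,R_1)$ by time $n\eta$ with probability at most $Cne^{-c'/\eta}$, which is negligible. Outside this ball, cut off $f-f(0)$ and $\varphi$. Also replace $\zeta$ by $\chi\zeta+(1-\chi)\zeta'$, where $\chi$ is a cutoff and $\zeta'$ is an independent vector of random signs. The new data extend periodically and satisfy Assumption \ref{ass}(i).

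\emph{Step 2: one block.} If $n\le m$, use a single block. Then $\cB\le2+\cE$, so Proposition \ref{prop:rel} and \eqref{eq:tel} prove the theorem in this case. In particular, for every $\phi$,
\begin{equation}\label{eq:one}
\|S^m\phi-e^{TL}\phi\|_\infty\le C\eta^{1/16}\ell^{7/2}\|\phi\|_\eta .
\end{equation}

\emph{Step 3: levels.} For a continuous function $\psi$ and $1\le j\le N$, define
\[
a_j(\psi)=\inf\{a:\ \{\psi\le a\}\text{ contains $j$ disjoint traps}\}.
\]
Clearly $|a_j(\psi)-a_j(\psi')|\le\|\psi-\psi'\|_\infty$. If $\{\alpha\le\psi\le\beta\}$ is a trap, then some $a_j(\psi)$ lies in $[\alpha,\beta]$: take $j-1$ to be the largest number of disjoint traps in $\{\psi<\alpha\}$. Put
\[
\Theta_\psi(z)=\sum_{j=1}^N\Psi(z-a_j(\psi)).
\]
This function is convex in $z$. On the range of values used below, it is $CN$-Lipschitz in $z$ and in $\psi$.

\emph{Step 4: many blocks.} Cut at the indices in one residue class modulo $m$. Choose the class so that the sum of $\bbE R_k$ over the cuts is at most $\eta\av R$. The first and last blocks contribute at most $4+\cE$ to $\cB$. For any other block $I=[k,k+m)$, put $\psi=u(\cdot,(k+m)\eta)$ and
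\[
\mu=\bbE_k\Big|\sum_{i\in I}\Delta_i\Big|,\qquad\nu=\delta+\bbE_k\Big(\sum_{i\in I}|e_i|+\eta^{-1/2}R_{k+m}\Big).
\]
The sum of $\bbE\nu$ over these blocks is at most $1+\cE$.

Given $x_k$, we claim that $A=\{x:|\psi(x)-M_k|\le100(\mu+\nu)\}$ is a trap. On the ball $B(x_{k+m},r\sqrt\eta)$, the function $\psi$ differs from $M_{k+m}$ by at most $\eta^{-1/2}R_{k+m}$. By Markov's inequality, this ball lies in $A$ with conditional probability at least $0.99$. By mollification there is $0\le\phi\le1_A$, equal to $1$ at the center of every ball of radius $r\sqrt\eta$ in $A$, with $\|\phi\|_\eta\le C\Lambda^{5/2}$. Now \eqref{eq:one} gives $e^{TL}\phi(x_k)\ge0.99-o(1)$, which proves the claim.

By Step 3, $|M_k-a_j(\psi)|\le100(\mu+\nu)$ for some $j$. Apply \eqref{eq:convex} with $\gamma=1/200$ to this term of $\Theta_\psi$, and Jensen's inequality to the others. This gives
\[
\bbE_k\Theta_\psi(M_{k+m})-\Theta_\psi(M_k)\ge c\mu/\Lambda-CN\nu .
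\]
Take expectations and sum over the blocks. By Theorem \ref{thm:traps}, $N\le\eta^{-\epsilon}$, and the changes of $\psi$ between consecutive blocks add up to at most $C\eta^{-\epsilon}\Lambda$ in the supremum norm. Therefore
\[
\cB\le C\eta^{-\epsilon}\Lambda(\eta^{-\epsilon}\Lambda+\cE).
\]
Take $\epsilon=10^{-3}$ and insert this in Proposition \ref{prop:rel}. Since $\eta^{1/16-\epsilon}\Lambda^{9/2}\to0$, the term with $\cE$ is absorbed, and
\[
\cE\le C\eta^{1/16-2\epsilon}\Lambda^{11/2}\le C\eta^{1/17}\log^6(n+2).
\]
The theorem follows from \eqref{eq:tel}.
\end{proof}

Feng, Li and Liu \cite{FLL} expected the covariance $\Sigma$ to describe the leading fluctuations of SGD, whose size on bounded time intervals is $\sqrt\eta$. The two processes in fact agree below that scale for a stretched exponential number of steps.

\begin{corollary}
Let $c=1/250$, $|x_0|\le R_0$ and $n\le\exp(\eta^{-c})$. For small $\eta$, the variables $x_n$ and $X(n\eta)$, both started at $x_0$, can be coupled so that $\bbP(|x_n-X(n\eta)|>\eta^{1/2+c})\le\eta^c$.
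\end{corollary}

\begin{proof}
Given a closed set, choose $0\le\varphi\le1$ equal to $1$ on it and to $0$ outside its $\eta^{1/2+c}$-neighborhood, with $\|\varphi\|_\eta\le C\eta^{-5c}$. The weak error is at most $C\eta^{1/17-11c}\le\eta^c$. Strassen's coupling theorem gives the result.
\end{proof}

\begin{remark}
We do not claim that the exponents $1/17$ and $6$ are optimal. Nondegeneracy of the noise cannot simply be dropped. Take $\zeta=0$, $f=-x^2/2$ on $[-2,2]$, $n=\lfloor\eta^{-3}\rfloor$ and $x_0=(1+\eta)^{-n}$. Then $x_n=1$, whereas the second drift in \eqref{eq:sde} gives $X(n\eta)\to e^{-1/3}$.
\end{remark}

\subsection{A specific example}

We show that a uniform horizon cannot be longer than stretched exponential. Let $d=1$, and let $\xi$ be bounded with $\bbE\xi=0$, $\bbE\xi^2=1$ and $\bbE\xi^3>0$. Consider
\[
f(x;\xi)=hF(x)+f_0(x)+\xi x,\qquad h=\eta^{1/4}.
\]
Here $F$ and $f_0$ are smooth, even and nondecreasing on $[1,\infty)$. On $[-2,2]$ we take $F=(x^2-1)^2$ and $f_0=0$, and on $[3,\infty)$ we take $F'=0$ and $f_0'=1$. Assumption \ref{ass} holds uniformly in $\eta$.

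\begin{proposition}
For this example there are $n\le\exp(3\eta^{-3/4})$ and $\varphi$ with $\|\varphi\|_\eta\le C$ such that $e^{n\eta L}\varphi(-1)-S^n\varphi(-1)\ge1/2-o(1)$.
\end{proposition}

\begin{proof}
Let $\psi(\theta)=\log\bbE e^{-\theta\xi}$. For small $g$, the equation $\psi(\theta)/\theta=g$ has a smooth solution $\theta(g)=2g+\frac43\bbE\xi^3\,g^2+O(g^3)$. Put $\phi(x)=(1-c_1h)\int_{-1}^x\theta(f')$. If $c_1$ is small, then $\phi(0)$ and $\phi(-2)$ are at least $2h+3c_2h^2$ for some $c_2>0$. By the uniform convexity of $\psi$ near $0$,
\[
Se^{\phi/\eta}\le e^{\phi/\eta}\exp\big(-ch|f'|^2+C\eta h\big)\qquad\text{on }[-2,0].
\]
The last exponent is negative except within distance $C\eta^{1/4}$ of $-1$ and $0$. In these two neighborhoods $\phi$ varies by $O(\eta^{3/4})=o(h^2)$. By optional stopping, SGD leaves $(-2,-C\eta^{1/4})$ within $n$ steps with probability at most $(n+1)\exp(-(2h+2c_2h^2)/\eta)$. This tends to $0$ for $n=\lfloor\exp((2h+c_2h^2)/\eta)\rfloor$.

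The drift of the SDE is $-\tilde f'$ with $\tilde f=f+O(\eta)$. Its mean hitting time of $0$ is
\[
\frac2\eta\int_{-1}^0e^{2\tilde f(y)/\eta}\int_{-\infty}^ye^{-2\tilde f(z)/\eta}\,dz\,dy\le C\eta^{-1}e^{2h/\eta}=o(n\eta).
\]
After hitting $0$ its law is symmetric. Take $0\le\varphi\le1$ equal to $0$ on $(-\infty,-\eta^{1/4}]$ and to $1$ on $[0,\infty)$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:short}}\label{app:short}

Let $J_s$ and $\nabla J_s$ be the first two derivatives of the stochastic flow with respect to the initial point. Their equations have bounded coefficients and noise of order $\sqrt\eta$. The Burkholder constant in $L^p$ is $O(\sqrt p)$, so Gronwall's inequality bounds their $L^p$ norms by $C$ for $s\le1$ and $2\le p\le1/\eta$. The higher derivatives have bounded moments for the same reason. Gronwall's inequality also shows that $Y_s=(X(s)-\bar x(s))/\sqrt\eta$ satisfies $\bbP(|Y_s|>a\sqrt s)\le Ce^{-ca^2}$ for $s\le1$.

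(i). For $t\le1$, differentiate $\bbE_x\varphi(X(t))$. For $t\ge1$, use the $L^\infty$ contraction and the interior estimates for \eqref{eq:frame}. The last bound follows from the interior $L^1$ to $L^\infty$ estimate, because $L^*1\le C$ gives $\|e^{sL}\varphi\|_1\le e^{Cs}\|\varphi\|_1$.

(ii). If $0\le G\le C$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\bbE[G|F|]\le C(\bbE G)^{1-1/\Lambda}\|F\|_{L^\Lambda}\le C(\bbE G+\delta)\|F\|_{L^\Lambda}.
\end{equation}
The Bismut--Elworthy--Li formula \cite{EL} reads
\[
\sqrt\eta\,\nabla e^{sL}g=\bbE[g(X(s))F],\qquad F=\frac1s\int_0^s(\sigma^{-1}J_\tau)^TdW .
\]
Here $\|F\|_{L^\Lambda}\le C\sqrt{\Lambda/s}$, so \eqref{eq:holder} proves the gradient bound. For $s\le4\rho^2\le s_0/2$, the same bound holds at time $t+s$. The second claim now follows from $w(x,t)=\bbE_xw(X(s),t+s)$ and $\bbP(|Y_s|\le C\rho)\ge1/2$.

(iii). Differentiating $u(x,t)=\bbE_xu(X(s),t+s)$ twice gives
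\[
|U(x,t)|\le C\,\bbE\big[(1+|J_s|^2+|\nabla J_s|)\,|U(X(s),t+s)|\big].
\]
Apply \eqref{eq:holder}. \qed

\section{Proof of Lemma \ref{lem:strat}}\label{app:strat}

We use two known facts. In both, the constants are uniform over a given semialgebraic family.

(a) A semialgebraic family of compact $d$-dimensional sets $\Gamma$ admits a semialgebraic family of closed filtrations $\Gamma^0\subset\dots\subset\Gamma^d=\Gamma$ that satisfy Mostowski's conditions with uniform constants \cite[Theorem 1.3.5]{HY}. Each stratum $\Gamma^j\setminus\Gamma^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. These conditions imply that Lipschitz vector fields tangent to the strata can be extended, with a constant that depends only on the dimension and on Mostowski's constants; see \cite{Mos} and \cite[Proposition 1.5]{Par}. We need the following case. Suppose that $\Gamma^0\ne\emptyset$, $j\ge1$, and $v$ is a unit tangent vector at $q\in\Gamma^j\setminus\Gamma^{j-1}$. Then the field equal to $0$ on $\Gamma^{j-1}$ and to $v$ at $q$ extends to a field on $\Gamma$, tangent to all strata, with Lipschitz constant at most $C/\dist(q,\Gamma^{j-1})$.

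(b) A member of a semialgebraic family has at most $C$ connected components. If it lies in a ball of radius $\rho$, then any two points of one component are joined within it by a curve of length at most $C\rho$ \cite[Chapter 4]{YC}.

By scaling, assume that $\diam\Omega=1$. Apply (a) to the sets
\[
\Gamma_\varepsilon=(\Omega\times\{0\})\cup\{(x,\varepsilon P(x)):x\in\Omega\},
\]
with $\varepsilon$, $\Omega$ and the coefficients of $P$ as parameters. No $C^1$ submanifold of positive dimension in $\Gamma_\varepsilon$ passes through a vertex of $\Omega\times\{0\}$, so $\Gamma^0_\varepsilon\ne\emptyset$. Along a sequence $\varepsilon\to0$, each $\Gamma^j_\varepsilon$ converges in the Hausdorff metric to a set $Y^j\times\{0\}$. Claims (i) and (iii) follow from (b) and the Arzel\`a--Ascoli theorem.

For (ii), choose $q_\varepsilon\in\Gamma_\varepsilon^j$ converging to $(q,0)$, so that $\dist(q_\varepsilon,\Gamma_\varepsilon^{j-1})\to D$. By (a), an orthonormal basis of the tangent space $T_\varepsilon$ at $q_\varepsilon$ extends to fields $(\Xi_i,\beta_i)$ with values in $\bbR^d\times\bbR$ and Lipschitz constant $C/D$. Where $P(x)\ne0$, tangency gives
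\[
\beta_i(x,0)=0,\qquad\beta_i(x,\varepsilon P(x))=\varepsilon\,\Xi_i(x,\varepsilon P(x))\cdot\nabla P(x).
\]
The Lipschitz bound between these two points yields
\begin{equation}\label{eq:log}
|\Xi_i(x,\varepsilon P(x))\cdot\nabla P(x)|\le C|P(x)|/D .
\end{equation}
By continuity this holds on all of $\Omega$, and it is trivial if $P\equiv0$.

If $C_0$ is large, these fields are nearly constant on $B(q_\varepsilon,10D_0)$, where they span the tangent spaces of $\Gamma^j_\varepsilon$. In this ball $\Gamma^j_\varepsilon$ is thus a relatively closed manifold with slope at most $1/10$ over $T_\varepsilon$. By path lifting, every point of $\Gamma^j_\varepsilon\cap B(q_\varepsilon,2D_0)$ lies on a graph, contained in $\Gamma^j_\varepsilon$, over the disc of radius $2D_0$ in $q_\varepsilon+T_\varepsilon$. Distinct graphs are disjoint, and they give distinct isolated points of $\Gamma_\varepsilon^j\cap(q_\varepsilon+T_\varepsilon^\perp)$. By (b), there are at most $C$ of them.

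The graphs are uniformly $C^{1,1}$, so along a subsequence they converge in $C^1$ and the fields converge uniformly. Let $\Pi(x)$ be the orthogonal projection onto the span of the limit fields $\Xi_i(x)$, which are nearly orthonormal. Then \eqref{eq:log} gives the bound on $\Pi\nabla P$, and the limit graphs, restricted to the disc of radius $D_0$, are the required sheets. \qed

\begin{thebibliography}{99}
\bibitem{AIMM} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. \emph{ICML}, 2024.
\bibitem{Dav} B. Davis. On the integrability of the martingale square function. \emph{Israel J. Math.} 8, 1970.
\bibitem{EL} K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125, 1994.
\bibitem{FGLLL} Y. Feng, T. Gao, L. Li, J.-G. Liu and Y. Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. arXiv:1902.00635.
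\bibitem{FLL} Y. Feng, L. Li and J.-G. Liu. Semi-groups of stochastic gradient descent and online principal component analysis: properties and diffusion approximations. \emph{Commun. Math. Sci.} 16, 2018.
\bibitem{HY} I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. \emph{J. Eur. Math. Soc.} 20, 2018. arXiv:1509.02376.
\bibitem{Kry} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{LS} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.
\bibitem{Lar} M. Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840.
\bibitem{Lep} D. L\'epingle. Une in\'egalit\'e de martingales. \emph{S\'eminaire de Probabilit\'es XII}, Springer, 1978.
\bibitem{LW} L. Li and Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.
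\bibitem{LTE} Q. Li, C. Tai and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. \emph{ICML}, 2017.
\bibitem{LWA} Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem{Mos} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243, 1985.
\bibitem{NZ} B. Nagy and J. Zem\'anek. A resolvent condition implying power boundedness. \emph{Studia Math.} 134, 1999.
\bibitem{OC} C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.} 65, 1993.
\bibitem{Par} A. Parusi\'nski. Lipschitz properties of semi-analytic sets. \emph{Ann. Inst. Fourier} 38(4):189--213, 1988.
\bibitem{SZ} D. Shirokoff and P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243.
\bibitem{YC} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer, 2004.
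\bibitem{You} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} 67, 1936.
\bibitem{ZMM} J. Zhang, C. Mao and D. Mukherjee. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384.
\end{thebibliography}

\end{document}
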